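\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lib}{\mathcal L}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title[Compositional Abstractions at Unit Gain]{Compositional Abstractions of Switched Networks at Unit Gain: A Dichotomy for Averaging Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
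\maketitle

\begin{abstract}
In this paper, we study complete finite abstractions of switched networks whose gains equal one, so that small-gain conditions fail. The subsystems are scalar, and each mode is either a contraction or a smooth monotone averaging map with positive self-weight. For averaging modes with rational weights and no quadratic term at consensus, we prove a dichotomy. If the averaging modes of each subsystem share one linearization at consensus, then for every precision each subsystem can be replaced by a single finite automaton that works in every interconnection, under arbitrary switching and for all time. The network need not be incrementally asymptotically stable. Otherwise, every compositional abstraction of a line of $N$ copies of some subsystem, with error below half the state range, needs $N^{c}$ states at some node, where $c>0$. This lower bound holds for every fixed dwell time and needs neither rationality nor the absence of quadratic terms. We apply the results to road traffic with arbitrarily long stretches without exits and to Kuramoto oscillators.
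\end{abstract}

\section{Introduction}

A finite abstraction turns the control of a switched system under a temporal logic specification into a problem on a finite graph \cite{Tabuada}. A \emph{sound} abstraction approximately contains the behaviors of the system. A \emph{complete} one also has no spurious behaviors, so a failure of synthesis says something about the system itself. Incrementally stable switched systems on bounded sets have complete abstractions \cite{GPT}, but their size is exponential in the dimension. For networks, one therefore abstracts the subsystems separately and interconnects the results.

Such constructions were given for control systems under small-gain conditions in \cite{Pola,SZaut}. Swikir and Zamani \cite{SZ}, whose work is our starting point, treated switched subsystems by combining a small-gain condition with a dwell time. Later results use dissipativity \cite{SZdiss}, or cover infinite networks \cite{Liu,Sharifi} and stochastic networks \cite{Saharsh}. All of them rest on a strict decay condition, which erases old approximation errors. Sound compositional abstractions need no such condition \cite{Meyer}, but they do not bound the spurious behavior.

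Strict decay excludes many of the networks that motivate the subject. Transport, heat conduction and consensus leave constant profiles unchanged, so their gain is exactly one. In the traffic model of \cite{SZ}, the small-gain condition holds because at least $10\%$ of the vehicles in every cell exit at each step. Without exits, a grid abstraction of any fixed width errs by half the state range on a long enough ring (Section~\ref{s:case}). It is natural to ask whether this is a limit of compositional abstraction or only of the known constructions, and whether a long dwell time can make up for the missing decay.

The main contribution of this work is an answer to both questions for scalar subsystems whose modes are either contractions (\emph{lossy}) or smooth monotone averaging maps with positive self-weight (\emph{lossless}). The linearization of a lossless mode at consensus is a vector of weights.
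\begin{itemize}
\item Suppose that the lossless modes of each subsystem have the same rational weights and no quadratic term at consensus. Then each subsystem has, for every $\varepsilon>0$, one finite abstraction that achieves precision $\varepsilon$ in \emph{every} network. Nothing is assumed about the size, the graph, the dwell time or the convergence of the network. The abstraction has $O(\varepsilon^{-3})$ states if the lossless modes are $C^3$, and the optimal $O(\varepsilon^{-1})$ if they are affine.
\item Suppose that a subsystem has two lossless modes with different weights. Then, for every fixed dwell time, any compositional abstraction of a line of $N$ copies with error below half the state range has a node with at least $N^c$ states. The local automata may be arbitrary and may be designed for that particular line.
\end{itemize}
Thus, in this class, the obstruction to scalable abstraction is the switching of the lossless weights, and unit gain alone is harmless. To our knowledge, neither statement was known.

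Our construction uses third-order sigma-delta modulation \cite{DD}. Shaping of rounding errors is classical for digital filters \cite{Thong} and has been applied to graph filters \cite{Zheng}. First-order versions underlie rotor-router walks \cite{CS} and deterministic load balancing \cite{FGS,Berenbrink}. These works concern linear dynamics. To handle nonlinearity and switching, we find a contraction metric, in the spirit of \cite{LS}, in which every lossless mode contracts strictly away from consensus. Networks of finite automata can also compute the rounded \emph{limit} of an averaging process \cite{HOT}, whereas we must follow the whole trajectory. Our lower bound is a cut-and-paste argument in the tradition of \cite{Hennie}. An entropy estimate gives two switching patterns that the automata confuse but that delay a traveling front by different amounts, and we then accumulate the difference. Notation is collected in the Appendix.

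\section{Preliminaries}

\subsection{Switched Subsystems and Networks}
Throughout, states are normalized to $I=[0,1]$.

\begin{definition}
A \emph{cell} is a tuple $\Sigma=(d,P,F)$, where $d\in\N$ is the number of input ports, $P$ is a finite set of modes, and $F$ consists of maps $f_p:I^{d+1}\to I$, $p\in P$. In $f_p(z_0,\dots,z_d)$, the variable $z_0$ is the state and $z_1,\dots,z_d$ are the internal inputs. A \emph{library} $\Lib$ is a finite set of cells.

A \emph{network} over $\Lib$ has finitely many nodes. Each node $i$ carries a cell of $\Lib$, and each of its ports $j$ reads a node $\iota(i,j)$, possibly $i$ itself. With $\iota(i,0)=i$ and $x_{[i]}=(x_{\iota(i,0)},\dots,x_{\iota(i,d)})$, the dynamics are
\begin{equation}\label{e:net}
x_i(k+1)=f_{p_i(k)}\big(x_{[i]}(k)\big),
\end{equation}
where the maps are those of the cell at $i$. Given a dwell time $k_d\ge1$, a switching signal is \emph{admissible} if every node keeps each mode that it enters for at least $k_d$ steps.
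\end{definition}

Different nodes switch independently, and $k_d=1$ means arbitrary switching.

\subsection{Lossy and Lossless Modes}

\begin{definition}\label{d:modes}
A mode $f$ is \emph{lossy} if $|f(z)-f(z')|\le\kappa\norm{z-z'}$ for some $\kappa<1$ and all $z,z'$. It is \emph{lossless} if it is $C^2$, depends only on the variables in a set $J\ni0$, and
\[
f(t\one)=t\quad(t\in I),\qquad \partial_jf>0\quad(j\in J),\qquad \sum_{j\in J}\partial_jf\le1 .
\]
For a lossless mode we write $\osc(z)=\max_{j\in J}z_j-\min_{j\in J}z_j$. The mode is \emph{flat} if its Hessian vanishes at all points $t\one$.
\end{definition}

The standard example is $f(z)=z_0+\sum_{j\ge1}\varphi_j(z_j-z_0)$ with odd $C^2$ couplings satisfying $\varphi_j'>0$ and $\sum_j\max\varphi_j'<1$ on $[-1,1]$. It is lossless and flat.

\begin{lemma}\label{l:weights}
For a lossless mode, $a=\nabla f(t\one)$ is a probability vector independent of $t$. We call it the \emph{weight vector} of the mode.
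\end{lemma}
\begin{proof}
Differentiating $f(t\one)=t$ shows that $\sum_j\partial_jf$ attains its maximum, $1$, at $t\one$. Hence, for $0<t<1$, we have $\frac{d}{dt}\partial_if(t\one)=\partial_i\sum_j\partial_jf(t\one)=0$.
\end{proof}

Given a library, fix $\kappa\in[1/4,1)$ valid for all lossy modes, and $\theta\in(0,1)$ such that $\partial_jf\ge\theta$, $j\in J$, for all lossless modes. Taylor expansion at $z_0\one$ and monotonicity give a constant $C_0\ge1$ such that every lossless mode satisfies
\begin{gather}
|f(z)-a\cdot z|\le C_0\osc(z)^2,\qquad \norm{\nabla f(z)-a}_1\le C_0\osc(z),\label{e:taylor}\\
\min_{J}z_j+\theta\osc(z)\le f(z)\le\max_{J}z_j-\theta\osc(z).\label{e:inside}
\end{gather}
Moreover, there is a nondecreasing $\omega$ with $\omega(0+)=0$ such that the flat modes satisfy
\begin{equation}\label{e:flat}
|f(z)-a\cdot z|\le\omega(\osc(z))\osc(z)^2 .
\end{equation}
One can take $\omega(r)=O(r)$ for $C^3$ modes and $\omega=0$ for affine modes.

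\section{Finite Automata and Complete Abstractions}

In this section, we define compositional abstractions without prescribing how they are built.

\begin{definition}\label{d:abs}
Consider a network. An \emph{automaton} at node $i$ consists of a finite set $\hat X_i$, an output map $\mathcal H_i:\hat X_i\to\R$, and a rule that assigns a nonempty set of successors to the mode $p_i(k)$ and the states $\hat x_{[i]}(k)$. A family of automata, one per node, is an \emph{$\varepsilon$-abstraction} if for every $x(0)$ there is a configuration $\hat x(0)$ such that, under every admissible signal, every run from $\hat x(0)$ satisfies
\begin{equation}\label{e:track}
|\mathcal H_i(\hat x_i(k))-x_i(k)|\le\varepsilon\qquad\text{for all $i$ and all $k\in\N$}.
\end{equation}
Its \emph{local size} is $\max_i|\hat X_i|$.

A \emph{universal $\varepsilon$-abstraction} of a library gives each cell one deterministic automaton and one initialization map $I\to\hat X$. The automaton reads only its own state, its mode and the outputs at its ports. These data must form an $\varepsilon$-abstraction of every network over the library.
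\end{definition}

The next proposition identifies \eqref{e:track} with the usual notion of completeness. Transitions are labeled by the modes, and admissibility is enforced by attaching to both systems the same record of modes and dwell counters.

\begin{proposition}
A family of automata is an $\varepsilon$-abstraction if and only if there is an $\varepsilon$-approximate bisimulation relation \cite{GPT}, with matching labels, that relates every initial state of the network to some configuration.
\end{proposition}
\begin{proof}
The network is deterministic. Hence a bisimulation relation contains all pairs reached from a related pair under a common signal, which gives \eqref{e:track}. Conversely, under \eqref{e:track}, the pairs reached from the pairs $(x(0),\hat x(0))$ form such a relation.
\end{proof}

Precision $1/2$ is achieved by the constant output $1/2$. Any $\varepsilon$-abstraction has at least $1/(2\varepsilon)$ states at each node, because its outputs must cover $I$.

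\section{Compositionality Result}

In this section, we state the main results. The construction needs the following assumption.

\begin{assumption}\label{a:lib}
Every mode in $\Lib$ is lossy or lossless, and every lossless mode is flat and has a rational weight vector.
\end{assumption}

\begin{theorem}\label{t:upper}
Let Assumption~\ref{a:lib} hold, and suppose that within each cell all lossless modes have the same weight vector. Then $\Lib$ has a universal $\varepsilon$-abstraction under arbitrary switching for every $\varepsilon>0$. Its local size is $O(\varepsilon^{-3})$ if the lossless modes are $C^3$, and $O(\varepsilon^{-1})$ if they are affine, with constants depending only on $\Lib$.
\end{theorem}

A \emph{$j$-string} of length $n$ consists of distinct nodes $1,\dots,n$ carrying the same cell such that, for $i\ge2$, port $j$ of node $i$ reads node $i-1$ and its other ports read node $i$. It is a \emph{line} if it is the whole network and node $1$ reads only itself. Directed rings also contain strings.

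\begin{theorem}\label{t:lower}
Suppose that a cell has two lossless modes whose weights differ at a port $j\ge1$. They need not be flat or rational. For every $k_d\ge1$ and $\varepsilon<1/2$ there is $c>0$ with the following property. If a network contains a $j$-string of $n$ copies of this cell, then each of its $\varepsilon$-abstractions has local size at least $n^c$. This remains true if the transition rules may depend on time.
\end{theorem}

These theorems are proved in Sections~\ref{s:upper} and~\ref{s:lower}. Together they give the dichotomy.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:lib} hold and fix $k_d\ge1$. The following are equivalent.
\begin{enumerate}[(a)]
\item Within each cell, all lossless modes have the same weight vector.
\item The library has a universal $\varepsilon$-abstraction for every $\varepsilon>0$.
\item For some $\varepsilon<1/2$, all networks over $\Lib$ with $N$ nodes have $\varepsilon$-abstractions of local size $N^{o(1)}$.
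\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:upper} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Two different probability vectors differ at some $j\ge1$, so Theorem~\ref{t:lower} gives (c)$\Rightarrow$(a).
\end{proof}

\section{Construction of Finite Abstractions}\label{s:upper}

In this section, we prove Theorem~\ref{t:upper}. Where neighboring states are close, the automata arrange their rounding errors so that they cancel. Where the states are far apart, the dynamics contract in a suitable metric and absorb the errors.

\subsection{Contraction Away from Consensus}

\begin{lemma}\label{l:exp}
There is $K>0$, depending only on $\theta$ and $C_0$, with the following property. Let $z\in I^J$ and $o=\osc(z)$, and let $\pi$ be a probability vector on $J$ with entries at least $\theta$. If $t\in I$ satisfies $t\le\pi\cdot z+3C_0o^2$ and $t\le\max_jz_j-\theta o$, then
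\[
\sum_j\pi_je^{Kz_j}\ge e^{Kt}+o^2 .
\]
\end{lemma}
\begin{proof}
Put $o_0=\theta^2/(6C_0)$. Choose $K$ with $\theta e^{K\theta o_0}\ge2$ and $\theta^3K^2/4-3C_0K\ge1$. If $o\ge o_0$, the term with the largest $z_j$ is at least $2e^{Kt}\ge e^{Kt}+o^2$.

Let $o<o_0$. Put $\mu=\pi\cdot z$, $u=K\theta o$ and $\phi(s)=e^s-1-s\ge0$. Since $\max_jz_j-\mu\ge\theta o$,
\[
\sum_j\pi_je^{K(z_j-\mu)}=1+\sum_j\pi_j\phi(K(z_j-\mu))\ge1+\theta\phi(u).
\]
With $\lambda=3C_0o/\theta\le\theta/2$ we have $K(t-\mu)\le\lambda u$. Convexity gives $\phi(\lambda u)\le\lambda\phi(u)$, so
\[
e^{K(t-\mu)}\le1+3C_0Ko^2+\tfrac\theta2\phi(u).
\]
As $\phi(u)\ge u^2/2$, the first expression exceeds the second by at least $o^2$. Now multiply by $e^{K\mu}\ge1$.
\end{proof}

Let $b=(1-\sqrt\kappa)e^{-K}$ and $\psi(t)=1-be^{Kt}$, so that $1/2\le\sqrt\kappa\le\psi\le1$ on $I$. Let $\Phi'=1/\psi$ and $\dist(t,t')=|\Phi(t)-\Phi(t')|$. Then
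\begin{equation}\label{e:equiv}
|t-t'|\le\dist(t,t')\le\kappa^{-1/2}|t-t'|\le2|t-t'|.
\end{equation}
For vectors, $\dist$ denotes the maximum over the coordinates. Put $c_0=b/16$.

\begin{lemma}\label{l:contract}
A lossy mode satisfies $\dist(f(z),f(z'))\le\sqrt\kappa\,\dist(z,z')$. A lossless mode satisfies
\[
\dist(f(z),f(z'))\le\big(1-c_0\osc(z)^2\big)\dist(z,z').
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{e:equiv}. For the second, obtain a probability vector $\pi$ from $\nabla f(z)$ by adding the missing mass to coordinate $0$. By \eqref{e:taylor}, $\norm{\pi-a}_1\le2C_0\osc(z)$, and hence $f(z)\le\pi\cdot z+3C_0\osc(z)^2$. Lemma~\ref{l:exp} and \eqref{e:inside} give, at every point $z$,
\[
\sum_j\partial_jf(z)\psi(z_j)\le\sum_j\pi_j\psi(z_j)\le\psi(f(z))-b\osc(z)^2 .
\]
Join $z$ to $z'$ by the path $z(s)$, $s\in[0,1]$, along which each $\Phi(z_j(s))$ is affine. Since $\psi\le1$, the last inequality yields
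\[
\Big|\frac d{ds}\Phi(f(z(s)))\Big|\le\big(1-b\osc(z(s))^2\big)\dist(z,z').
\]
Choose $j,l\in J$ with $z_j-z_l=\osc(z)$. The affine function $g(s)=\Phi(z_j(s))-\Phi(z_l(s))$ satisfies $g(0)\ge\osc(z)$ and $|g(s)|\le2\osc(z(s))$. Every affine function has $\int_0^1g^2\ge g(0)^2/4$. Thus $\int_0^1\osc(z(s))^2ds\ge\osc(z)^2/16$, and the claim follows by integration.
\end{proof}

\subsection{Shaped Rounding Errors}
The next lemma combines summation by parts with the classical regularity estimate for lazy Markov operators (cf.\ \cite{FW}). Put $\Gamma=\lceil20\theta^{-3/2}\rceil$.

\begin{lemma}\label{l:noise}
Let $A$ be a row-stochastic matrix with diagonal entries at least $\theta$. Suppose that $\norm{q(k)}\le\eta$ for all $k$, $q(k)=0$ for $k\le0$, $e(0)=0$, and
\begin{equation}\label{e:e}
e(k+1)=Ae(k)+q(k+1)-3q(k)+3q(k-1)-q(k-2).
\end{equation}
Then $\norm{e(k)}\le\Gamma\eta$ for all $k$.
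\end{lemma}
\begin{proof}
Write $A=\theta\,\mathrm{Id}+(1-\theta)A_1$ with $A_1$ stochastic. Then $A^n=\E A_1^{n-X}$, where $X$ is binomial with parameters $n$ and $\theta$. Comparing binomial coefficients gives $A^{n-1}=\E[\frac X{n\theta}A_1^{n-X}]$. Hence
\[
\norm{A^n-A^{n-1}}\le\E\Big|1-\frac X{n\theta}\Big|\le(n\theta)^{-1/2}.
\]
Now $e(k)=\sum_{s\ge0}G_sq(k-s)$, where $G_s=A^s-3A^{s-1}+3A^{s-2}-A^{s-3}$ and negative powers are omitted. The norms of $G_0,G_1,G_2$ sum to at most $12$. For $s\ge3$ and $n=\lfloor s/3\rfloor$, we have $G_s=(A^n-A^{n-1})^3A^{s-3n}$. Therefore $\sum_s\norm{G_s}\le12+3\sum_{n\ge1}(n\theta)^{-3/2}\le\Gamma$.
\end{proof}

\subsection{The Automata}
Let $0<\varepsilon\le1$ and $\rho=\varepsilon/2$. Choose $r\in(0,1]$, and then $\eta$ with $1/\eta\in\N$, such that
\begin{equation}\label{e:param}
2\omega(2r)\le c_0\rho,\qquad \sigma:=\Gamma\eta\le c_0r^2\rho/24 .
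\end{equation}
In particular, $\sigma\le r/4$ and $6\sigma\le(1-\sqrt\kappa)\rho$. Let $D$ be a common denominator of all weights, and let $Q=\{0,\eta/D,\dots,(D-1)\eta/D\}$. For each cell, let $a$ be the weight vector of its lossless modes, or $(1,0,\dots,0)$ if it has none.

\begin{definition}\label{d:aut}
The automaton of a cell has states $(y,q_0,q_1,q_2)$, where $y\in\eta\Z\cap[-\sigma,1+\sigma]$ is the output and $q_0,q_1,q_2\in Q$. A concrete state $x$ is initialized to $(y,0,0,0)$, with $y$ a point of $\eta\Z\cap I$ nearest to $x$. Let $p$ be the mode, and let $\hat z$ consist of $y$ and the outputs at the ports.
\begin{itemize}
\item If $f_p$ is lossless and $\osc(\hat z)\le r$, put $v=a\cdot\hat z$.
\item Otherwise, let $v$ be a point of $\eta\Z\cap[\sigma,1-\sigma]$ nearest to $f_p(\sat\hat z)$.
\end{itemize}
Ties are broken downward. Since $v\in(\eta/D)\Z$, exactly one $q'\in Q$ satisfies
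\[
y':=v+q'-3q_0+3q_1-q_2\in\eta\Z .
\]
The successor is $(y',q',q_0,q_1)$. If $y'\notin[-\sigma,1+\sigma]$, the state is left unchanged instead; we show that this never happens.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Fix a network, an initial state and a switching signal. Define $A$ by $(Ax)_i=a\cdot x_{[i]}$, using the vector $a$ of the cell at $i$. This matrix is stochastic, has diagonal at least $\theta$, and does not depend on the modes. Let $y_i(k)$ be the output of node $i$, and let $q_i(k+1)$ be the value $q'$ that it computes at time $k$. Define $e$ as in Lemma~\ref{l:noise}, so that $\norm{e(k)}\le\sigma$, and put $\tilde x=y-e$. We prove by induction that
\begin{equation}\label{e:inv}
\tilde x_i(k)\in I,\qquad\dist(\tilde x_i(k),x_i(k))\le\rho\qquad\text{for all }i.
\end{equation}
This holds for $k=0$, since $\eta\le\rho$. Assume it at time $k$ and fix $i$. Write $f=f_{p_i(k)}$ and $z=\tilde x_{[i]}(k)$, so that $\norm{\hat z-z}\le\sigma$. By \eqref{e:e},
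\[
x':=y'-e_i(k+1)=v-a\cdot e_{[i]}(k).
\]

Suppose first that $f$ is lossless and $\osc(\hat z)\le r$. Then $x'=a\cdot z\in I$ and $o:=\osc(z)\le2r$. By Lemma~\ref{l:contract}, \eqref{e:flat} and \eqref{e:param},
\[
\dist(x',x_i(k+1))\le2\omega(2r)o^2+(1-c_0o^2)\rho\le\rho .
\]

In the remaining cases $v\in[\sigma,1-\sigma]$, so again $x'\in I$. The map $f$ is $1$-Lipschitz, so each of $|x'-v|$, $|v-f(\sat\hat z)|$ and $|f(\sat\hat z)-f(z)|$ is at most $\sigma$. Thus $\dist(x',f(z))\le6\sigma$. If $f$ is lossless, then $\osc(z)\ge r-2\sigma\ge r/2$, and
\[
\dist(x',x_i(k+1))\le6\sigma+(1-c_0r^2/4)\rho\le\rho .
\]
If $f$ is lossy, the same distance is at most $6\sigma+\sqrt\kappa\rho\le\rho$.

In all cases $y'=x'+e_i(k+1)\in[-\sigma,1+\sigma]$. Hence $\tilde x_i(k+1)=x'$, which proves \eqref{e:inv}. It follows that $|y_i(k)-x_i(k)|\le\sigma+\rho\le\varepsilon$.

The automaton has $D^3(1/\eta+2\Gamma+1)$ states, and \eqref{e:param} allows $1/\eta=O(r^{-2}\varepsilon^{-1})$. We may take $r$ proportional to $\varepsilon$ in the $C^3$ case and $r=1$ in the affine case.
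\end{proof}

\begin{remark}
Theorem~\ref{t:upper} also covers vector subsystems whose coordinates are cells, since a shared mode only restricts the switching signal. The automata are local, but the bisimulation relation involves the hidden vector $e$, which no node stores.
\end{remark}

\section{Lower Bound for Mode-Dependent Weights}\label{s:lower}

In this section, we prove Theorem~\ref{t:lower}. Let $\alpha<\beta$ be the weights of the two modes at port $j$, so that $0\le\alpha<\beta<1$. We call the modes \emph{slow} and \emph{fast}, and use no others. Time is divided into \emph{blocks} of $k_d$ steps. All our signals are constant on blocks, hence admissible. The letter $C$ denotes constants depending only on the cell, $k_d$ and $\varepsilon$.

We first work on an infinite string indexed by $\Z$. Each node carries a deterministic, possibly time-dependent automaton with at most $S\ge2$ states.

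\subsection{Fronts and Lags}
Let $x_i(0)=1$ for $i<0$ and $x_i(0)=0$ for $i\ge0$. Let $\nu_i(k)\in\{\alpha,\beta\}$ be the weight in use at node $i$ at time $k$. Consider a particle $Z_k$ that moves from $i$ to $i+1$ with probability $\nu_i(k)$ and otherwise stays. Write $\PP_z$ for its law when $Z_0=z$.

\begin{lemma}\label{l:front}
Let $\xi_i(k)=\PP_0(Z_k>i)$ and $C_1=(e^K-1)/K$. Then $x_i(k)\le C_1\xi_i(k)$ and $1-x_i(k)\le C_1(1-\xi_i(k))$.
\end{lemma}
\begin{proof}
With $\nu=\nu_i(k)$, we have $\xi_i(k+1)=(1-\nu)\xi_i(k)+\nu\xi_{i-1}(k)$. Lemma~\ref{l:exp} with $\pi=a$ gives $e^{Kx_i(k+1)}\le(1-\nu)e^{Kx_i(k)}+\nu e^{Kx_{i-1}(k)}$. By induction,
\[
1+Kx_i(k)\le e^{Kx_i(k)}\le1+(e^K-1)\xi_i(k).
\]
The same argument applies to $1-x$, because \eqref{e:taylor} and \eqref{e:inside} are symmetric.
\end{proof}

A \emph{pattern} $u$ of duration $T\in k_d\N$ is a signal on the times $0,\dots,T-1$. Its \emph{lag} from $z$ is
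\[
L_u(z)=\beta T-\E_z[Z_T-z]\in[0,T].
\]
This is $\beta-\alpha$ times the expected number of steps that the particle spends at slow nodes. The \emph{profile} of $u$ is $g^u_i(k)=\sum_z\PP_z(Z_k=i)$. It satisfies
\begin{equation}\label{e:g}
g(0)=\one,\qquad g_i(k+1)=(1-\nu_i(k))g_i(k)+\nu_{i-1}(k)g_{i-1}(k).
\end{equation}
If only finitely many nodes are ever slow, the \emph{total lag} is
\begin{equation}\label{e:lag}
L(u)=\sum_zL_u(z)=(\beta-\alpha)\sum_{(i,k)\text{ slow}}g_i^u(k).
\end{equation}

\subsection{Two Patterns That the Automata Confuse}
Let $B$ be the operator of one step of \eqref{e:g} with all nodes fast. For $w\in\{0,1\}^\Z$, let $M(w)$ be the operator of one block in which the slow nodes are those with $w_i=1$. Its entries lie in $[0,1]$, and row $i$ is supported on $[i-k_d;i]$. The value $(M(w)\one)_i$ depends only on $w_l$, $l\le i$. The inflow to $i$ is nonnegative and does not depend on $w_i$. Hence changing $w_i$ from $0$ to $1$ increases this value by at least
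\[
\gamma:=(1-\alpha)^{k_d}-(1-\beta)^{k_d}>0 .
\]
We first show that random blocks, separated by pauses of fixed length, keep the profile near $\one$.

\begin{lemma}\label{l:var}
There is $\ell\in k_d\N$, depending only on $\alpha,\beta,k_d$, with the following property. Let $w^s_i$, $s\ge1$, $i\in\Z$, be independent fair bits. Put $h^1=\one$ and $h^{s+1}=B^\ell M(w^s)h^s$. Then $\E|h^s_i-1|\le\gamma/(40(k_d+1))$ for all $s$ and $i$.
\end{lemma}
\begin{proof}
The operator $\bar M=\E M(w^1)$ is convolution with a probability vector. Thus $\E h^s=\one$, and $V_s=\E(h_i^s-1)^2$ does not depend on $i$. The mass that leaves node $i$ during the block $w^s$ is
\[
F^s_i=\sum_{z=i-k_d+1}^{i}h_z^s\,\PP_z(Z_{k_d}>i),
\]
where the particle moves according to $w^s$. Put $\zeta^s=F^s-\E[F^s\mid h^s]$ and $(\Delta\zeta)_i=\zeta_{i-1}-\zeta_i$. Conservation of mass gives $M(w^s)h^s=\bar Mh^s+\Delta\zeta^s$. Therefore
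\begin{equation}\label{e:mart}
h^{s+1}-\one=\sum_{t=1}^{s}\bar M^{s-t}B^{\ell(s-t+1)}\Delta\zeta^t .
\end{equation}
The $\zeta^t$ are martingale differences, so the terms are orthogonal in each coordinate. Given the past, $\zeta_i^t$ and $\zeta_l^t$ are independent if $|i-l|\ge k_d$. Also $\E(\zeta_i^t)^2\le k_d^2(1+V_t)$. Hence, for every finitely supported sequence $\chi$,
\[
\E\Big(\sum_i\chi_i\zeta^t_i\Big)^2\le2k_d^3(1+V_t)\sum_i\chi_i^2 .
\]
By Parseval's identity, the squared $\ell^2$ norm of the kernel of $B^n\Delta$ is
\[
\frac1{2\pi}\int_{-\pi}^{\pi}4\sin^2\tfrac\vartheta2\,\big(1-4\beta(1-\beta)\sin^2\tfrac\vartheta2\big)^n\,d\vartheta\le Cn^{-3/2},
\]
and convolution with $\bar M$ does not increase it. So \eqref{e:mart} gives $V_{s+1}\le C\ell^{-3/2}(1+\max_{t\le s}V_t)$. For large $\ell$, induction gives $V_s\le2C\ell^{-3/2}$ for all $s$, and the claim follows on increasing $\ell$.
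\end{proof}

The concrete string retains a number of bits proportional to the area of a space-time region. The automata can retain only a number proportional to its width. The next lemma exploits this difference.

\begin{lemma}\label{l:confuse}
For every $S\ge2$ there are $T\le C\log S$ and $\delta\ge S^{-C}$, independent of the automata, with the following property. From any configuration at the start of any block, there are two patterns $u,v$ of duration $T$, with slow nodes only in $[1;3T]$, that lead to the same configuration and satisfy $L(v)-L(u)\ge\delta$.
\end{lemma}
\begin{proof}
Put $m=\lfloor6\log_2S\rfloor+1$, $T_0=m(k_d+\ell)$ and $T=T_0+k_d$. Consider the patterns of duration $T_0$ made of $m$ rounds, where round $s$ is a block $w^s$, supported in $[1;2T_0]$, followed by $\ell$ fast steps. Influence travels to the right by at most one node per step. So the final configuration $O$ takes at most $S^{3T_0}$ values, and the profiles equal $1$ outside $[1;3T_0]$. Set
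\[
\lambda=\min\Big\{\frac{1-\beta}2,\frac1{4k_d}\Big\},\qquad
\norm{h}_*=\max_{i\in[1;3T_0]}\lambda^i|h_i|,\qquad
\delta_0=\frac\gamma4\lambda^{4T_0}.
\]

\emph{Step 1: two of these patterns have the same $O$ and $\norm{g^u(T_0)-g^v(T_0)}_*>\delta_0$.}
Suppose not. Then $O$ determines the final profile to within $\delta_0$ in $\norm\cdot_*$. On the coordinates $[1;3T_0]$, each step of \eqref{e:g} is an affine bijection. It multiplies $\norm\cdot_*$-distances by at least $1-\beta-\lambda\ge\lambda$, as one sees at a coordinate attaining the maximum. Given $O$ and $w^{s+1},\dots,w^m$, we can invert all steps after the block $w^s$. This recovers every coordinate of $M(w^s)h^s$ to within $\delta_0\lambda^{-T_0}\lambda^{-3T_0}=\gamma/4$, where $h^s$ is the profile at the start of round $s$.

Now choose the $2mT_0$ bits uniformly at random, and let $i\in[T_0+1;2T_0]$. If the bits $w^s_l$, $l<i$, are also given, then $(M(w^s)\one)_i$ has two possible values, at least $\gamma$ apart. Guess $w_i^s$ by taking the value nearer to the recovered coordinate. The guess is correct unless
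\[
\sum_{z=i-k_d}^{i}|h^s_z-1|\ge\gamma/4 .
\]
Round $s$ starts no later than time $T_0-k_d$, so this sum depends only on bits at nodes in $[i-T_0;i]\subseteq[1;2T_0]$. It therefore has the same law as in Lemma~\ref{l:var}. By Markov's inequality, the guess fails with probability at most $1/10$. By Fano's inequality, the conditional entropy of $w_i^s$ is less than $1/2$.

Apply the chain rule, with $s$ decreasing and $i$ increasing. It gives $\Ent(w\mid O)\le m(T_0+T_0/2)$. Hence
\[
\Ent(O)\ge2mT_0-\tfrac32mT_0>3T_0\log_2S,
\]
which is impossible.

\emph{Step 2: separating the lags.}
Take $u,v$ from Step 1, put $h=g^u(T_0)-g^v(T_0)$, and let $i$ attain $\norm h_*$. Then $|h_i|>\delta_0$ and $|h_{i-l}|\le\lambda^l|h_i|$ for $l\ge1$. Extend both patterns by the same block. They still lead to the same configuration.

If all nodes are fast in this block, $L(u)-L(v)$ does not change. If only node $i$ is slow, then by \eqref{e:lag} it changes by $(\beta-\alpha)\sum_{k<k_d}h_i(k)$, where $h(k)$ is the evolution of $h$ during the block. We have
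\[
|h_i(k)-(1-\alpha)^kh_i|\le\sum_{l\ge1}|h_{i-l}|\le2\lambda|h_i|,
\]
so $|\sum_{k<k_d}h_i(k)|\ge(1-2\lambda k_d)|h_i|\ge\delta_0/2$. One of the two extensions therefore has $|L(u)-L(v)|\ge\delta:=(\beta-\alpha)\delta_0/4$. Exchange $u$ and $v$ if necessary. Since $T\le C\log S$, we have $\delta\ge S^{-C}$.
\end{proof}

\subsection{Accumulating the Lag}

\begin{lemma}\label{l:amplify}
There is $k_*\le S^C$, independent of the automata, with the following property. For every initial configuration, there are two admissible signals that lead to the same configuration at time $k_*$, while the corresponding fronts $x^1,x^2$ satisfy $x^1_i(k_*)-x^2_i(k_*)>2\varepsilon$ for some $i\in[0;k_*]$.
\end{lemma}
\begin{proof}
Take $T,\delta$ from Lemma~\ref{l:confuse}. Divide $\Z$ into \emph{slots} of $5T$ nodes, and place patterns of duration $T$ in the middle $3T$ nodes of the slots. The final automaton states in a slot, and the lags from its nodes, are unaffected by the patterns in other slots. Moreover, the lags from the nodes of a slot sum to the total lag of its pattern.

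Let $L_0>0$ be the total lag of the \emph{unit pattern}, in which one node is slow during the first block. Put
\[
m=\lceil(L_0+1)/\delta\rceil,\qquad\Lambda=4mT^2 .
\]
Group the slots into \emph{segments} of $m+\lceil\Lambda/L_0\rceil$ consecutive slots, and let $W$ be the number of nodes in a segment.

Given a configuration, we build two patterns $U^1,U^2$ on $\Z$. In each of the first $m$ slots of a segment, take the pair from the translated Lemma~\ref{l:confuse}, and put $u$ in $U^1$ and $v$ in $U^2$. Each has total lag at most $4T^2$, so the lags of $U^1$ in the segment sum to at most $\Lambda$. In the remaining slots, add the same unit patterns to $U^1$ and $U^2$ until this sum lies in $(\Lambda-L_0,\Lambda]$. Then $U^1$ and $U^2$ lead to the same configuration, and on every segment $G$,
\begin{equation}\label{e:seg}
\sum_{z\in G}L_{U^1}(z)\le\Lambda,\qquad\sum_{z\in G}L_{U^2}(z)\ge\Lambda+1 .
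\end{equation}

A \emph{stage} consists of $R\in k_d\N$ fast steps followed by $U^1$ for the first signal and by $U^2$ for the second. The pair is built from the configuration reached after the fast steps. By induction, the two signals give the same configuration after every stage.

The displacement during the fast steps has the binomial mass function $b_R$ with parameters $R,\beta$. It is unimodal, so
\[
\tau_R:=\sum_z|b_R(z+1)-b_R(z)|=2\max b_R\le CR^{-1/2}.
\]
For any translate of $b_R$, its maxima over the segments sum to at most $1/W+\tau_R$, and its minima sum to at least $1/W-\tau_R$. Choose $R\le CW^2(\Lambda+1)^2$ with $(\Lambda+1)\tau_R\le1/(4W)$, and put
\[
\bar v=\beta(R+T)-\frac{\Lambda+1/2}W .
\]
Lags are nonnegative. So \eqref{e:seg} shows that, from \emph{any} position, the expected displacement in a stage is at least $\bar v+1/(4W)$ under the first signal and at most $\bar v-1/(4W)$ under the second. In particular, $0\le\bar v\le R+T$.

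Run $t$ stages, and put $k_*=t(R+T)$ and $i=\lfloor t\bar v\rfloor$. The displacements in the stages, centered at their conditional means, are martingale differences bounded by $R+T$. Chebyshev's inequality gives
\[
\max\{1-\xi^1_i(k_*),\ \xi^2_i(k_*)\}\le16W^2(R+T)^2/t .
\]
Take $t=\lceil32C_1W^2(R+T)^2/(1/2-\varepsilon)\rceil$. Lemma~\ref{l:front} then gives $x_i^1(k_*)-x_i^2(k_*)\ge1/2+\varepsilon>2\varepsilon$. Each of $m,\Lambda,W,R,t$ is at most $S^C$, and so is $k_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take an $\varepsilon$-abstraction of local size $S$. Since $\varepsilon<1/2$, we have $S\ge2$. Selecting one successor in each transition makes the automata deterministic and preserves \eqref{e:track}.

Suppose that $n\ge2k_*+1$, and number consecutive nodes of the string by $[-k_*;k_*]$. Start the negative ones at $1$ and all other nodes at $0$, and take the associated configuration. Up to time $k_*$, the concrete and abstract states at nodes in $[0;k_*]$ depend only on the initial states in $[-k_*;k_*]$ and on the transitions in $[-k_*+1;k_*]$. They thus agree with those of an infinite string whose automata outside $[-k_*+1;k_*]$ never change state. Restrict the signals of Lemma~\ref{l:amplify} to these nodes, and keep all other modes constant. One abstract output must then be within $\varepsilon$ of two values more than $2\varepsilon$ apart, a contradiction. Hence $n\le2k_*\le S^C$.
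\end{proof}

\begin{remark}\label{r:tight}
On a line with these two modes affine and $\alpha>0$, nearest-point rounding to $\eta\Z$ has error at most $i\eta/(2\alpha)$ at node $i$, by induction on time. So $O(n/\varepsilon)$ states suffice. For fixed $\varepsilon<1/2$ and $k_d$, the optimal number of bits at the largest node is therefore $\Theta(\log n)$.
\end{remark}

Neither rationality nor positive self-weight can simply be omitted from Theorem~\ref{t:upper}. We do not know whether flatness can.

\begin{proposition}
Let $\varepsilon<1/2$.
\begin{enumerate}[(i)]
\item The cell with the single mode $(1-a)z_0+az_1$ has a universal $\varepsilon$-abstraction for only countably many $a\in(0,1)$.
\item The cell with the single mode $(z_1+z_2)/2$ has no universal $\varepsilon$-abstraction.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Record the transition table, the initial states for $0$ and $1$, and the set of states with output above $1/2$. There are countably many such records. The front satisfies $x_{\lfloor sk\rfloor}(k)\to1$ for $0<s<a$ and $x_{\lfloor sk\rfloor}(k)\to0$ for $s>a$. Each of these values occurs in a finite line, so the record determines $a$.

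(ii) Suppose that a universal abstraction exists. Consider an affine line with $\alpha=0$, $\beta=1/2$ and $k_d=1$, together with an initial state and a finite switching signal. Unroll it into a network with nodes $(i,t)$. Node $(i,0)$ reads itself and starts at $x_i(0)$. Node $(i,t+1)$ starts at $0$. It reads $(i,t)$ and $(i-1,t)$ if $i>1$ is fast at time $t$, and reads $(i,t)$ twice otherwise. At time $t$, node $(i,t)$ has value $x_i(t)$.

By induction, at time $t$ all automata in the layers above $t$ share one state, which depends only on $t$. Hence the states of the nodes $(i,t)$ at time $t$ evolve as time-dependent automata on the line. They form $\varepsilon$-abstractions of bounded local size for all lengths, contrary to Theorem~\ref{t:lower}.
\end{proof}

\section{Case Study}\label{s:case}

\subsection{Road Traffic}
In the model of \cite{SZ}, one third of the vehicles in a cell advance at each step. Measure density in units of $120$ vehicles per cell. The cell with an exit and a metered entry, and the cell with an exit only, are then
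\[
f_p(z)=\tfrac{17}{30}z_0+\tfrac13z_1+\tfrac p{10}\quad(p\in\{0,1\}),\qquad
f(z)=\tfrac{19}{60}z_0+\tfrac13z_1 .
\]
Both are lossy with $\kappa=0.9$. We add the plain road cell $f(z)=\frac23z_0+\frac13z_1$, which is lossless.

Grid abstractions do not scale for this library. Take a grid width $\eta$ with $1/\eta\in\N$ and a ring of at least $2/\eta$ plain cells. Choose a grid-valued profile that attains $0$ and $1$ and changes by at most $\eta$ between neighbors. Each update moves a value by at most $\eta/3$, so nearest-point rounding fixes this profile forever. The true profile converges to a constant, and the limiting error is at least $1/2$. Since every constant profile is an equilibrium, this ring is not incrementally asymptotically stable.

Theorem~\ref{t:upper} nevertheless applies, with $D=3$. Three automata, each holding a grid value and three ternary digits, achieve precision $\varepsilon$ with $O(1/\varepsilon)$ states. They do so on roads of every length, for every placement of ramps and every schedule of the lights.

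Variable speed limits behave differently. Suppose that each cell of a road without ramps selects $60$ or $120$ km/h. The fraction $x_i$ of a group of vehicles that is past cell $i$ obeys
\[
x_i(k+1)=(1-\nu_i(k))x_i(k)+\nu_i(k)x_{i-1}(k),\qquad\nu_i(k)\in\{\tfrac16,\tfrac13\}.
\]
By Theorem~\ref{t:lower} and Remark~\ref{r:tight}, abstracting this system on a line of $N$ cells takes $\Theta(\log N)$ bits at some cell. This holds for every fixed $\varepsilon<1/2$ and every fixed time for which a limit must be held.

\subsection{Coupled Oscillators}
For phases in $[0,1]$ radians, consider the sampled Kuramoto cell with identical natural frequencies,
\[
f(z)=z_0+\sum_{j=1}^da_j\sin(z_j-z_0),\qquad a_j\in\mathbb Q_{>0},\quad\sum_{j=1}^da_j<1 .
\]
This mode is lossless and flat. Pinning modes $(1-\lambda)f+\lambda u$, with $\lambda\in(0,1]$ and $u\in I$, are lossy. For any finite set of them, one automaton with $O(\varepsilon^{-3})$ states serves in every network of such cells, even if no node is ever pinned. If we add a mode that disconnects one link, the weight vector becomes mode-dependent, and no universal abstraction with $\varepsilon<1/2$ exists for any dwell time.

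\appendix
\section{Notation}
The set $\N$ contains $0$, and $[a;b]=\Z\cap[a,b]$. We write $\one$ for a vector or sequence of ones and $\mathrm{Id}$ for the identity matrix. The symbol $\norm\cdot$ stands for the maximum norm and its induced matrix norm, and $\norm\cdot_1$ for the sum of absolute values. The map $\sat$ projects each coordinate onto $I=[0,1]$. Shannon entropy in bits is written $\Ent$. We use Fano's inequality in the following form: a bit that can be guessed from given data with error probability at most $1/10$ has conditional entropy at most $\frac1{10}\log_210+\frac9{10}\log_2\frac{10}9<\frac12$.
\end{document}
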